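# The Universal Threshold in Boxcar Deconvolution: an Iterated Logarithm for Almost All Widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A periodic function is observed in white noise after convolution with a boxcar of known irrational half-width $a$. Kerkyacharian, Picard and Raimondo (2007) tuned the Meyer wavelet estimator `WaveD` for almost all $a$ and argued in favour of small thresholds. We determine how small the thresholds can be. For every irrational $a$, the largest standardised noise coefficient up to level $J$ is $\sqrt{2\log S_J}+o(1)$ almost surely, where $S_J$ is, up to constants, a truncated sum of the partial quotients of $2a$. For almost all widths, the universal threshold $\sqrt{2\log n}$ thus becomes $\sqrt{2\log\log n}$. We then show that (i) for every irrational width, an $L^p$ oracle inequality with confidence $1-\gamma$ costs a factor of order $\log(S_J/\gamma)$ in the noise variance, and no estimator pays less; (ii) for almost all widths, and for all badly approximable ones, the retuned `WaveD` has the best almost sure $L^p$ rate on $B^s_{p,\infty}$, for all $s>0$ and $1<p<\infty$ at once. In the badly approximable case this rate is $(\log\log n/n)^{s/(2s+4)}$. These gains hold in probability or almost surely; an oracle inequality in mean still requires the factor $\log n$. We also prove that the two earlier tunings have the same maxiset.

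**Key Words and Phrases.** Continued fractions, deconvolution, law of the iterated logarithm, maxiset, oracle inequality.

## 1 Introduction

A real function $f$ on the circle $T=\mathbb R/\mathbb Z$ is to be estimated from

$$Y_n(dt)=f\star b(t)\,dt+n^{-1/2}W(dt),\qquad f\star b(t)=\frac1{2a}\int_{-a}^a f(t-u)\,du, \tag{1}$$

where $W$ is a Gaussian white noise and $a>0$ is known and irrational. The difficulty of this problem depends on the arithmetic of $a$. Johnstone and Raimondo (2004) showed that the minimax quadratic risk over a Sobolev ball has order $n^{-s/(s+2)}$ when $a$ is Badly Approximable (BA). For almost all $a$, they showed that the extra factor is $O((\log n)^{5+\delta})$, and at least of order $(\log n)^{2s/(s+2)}$ along a subsequence. Johnstone, Kerkyacharian, Picard and Raimondo (2004) introduced `WaveD`. For BA widths and $f\in B^s_{\pi,r}$, with $s\ge1/\pi$ and $s>2p/\pi-2$, they bounded its risk $\mathbf E\|\hat f-f\|_p^p$ by a multiple of

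$$\Big(\frac{\log n}{n}\Big)^{\beta},\qquad \beta=\frac{sp}{2s+4}. \tag{2}$$

Kerkyacharian, Picard and Raimondo (2007), cited below as [KPR], gave two tunings valid for almost all $a$. The first replaces $\log n$ in (2) by $(\log n)^{1+z}$, with $z>11$. The second has smaller thresholds and a maxiset at least as large. This comparison raises the question of how far the thresholds can be lowered.

All these tunings contain a factor $\sqrt{\log n}$, as do the multichannel extensions of De Canditiis and Pensky (2006) and Kulik, Sapatinas and Wishart (2015). It corresponds to the universal threshold $\sqrt{2\log n}$ of Donoho and Johnstone (1994), the size of the largest of $n$ independent Gaussian variables. The same threshold remains appropriate for the correlated noises of Johnstone and Silverman (1997) and for many frames (Haltmeier and Munk, 2014).

The boxcar behaves differently. The derivative of $f\star b$ is proportional to an increment of $f$ over a step $2a$, so deconvolution sums the noise along the orbits of a rotation. Read in the order of an orbit, the noise coefficients of a level resemble a random walk, and the maximum of a random walk has the order of its standard deviation. We turn this observation into the following results.

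- For every irrational $a$, the roughly $2^J$ standardised noise coefficients up to level $J$ have asymptotically the same maximum as $S_J$ independent ones (Theorem 1). Here $S_J$ is read off the continued fraction of $2a$. It equals $J^{1+o(1)}$ for BA widths and for almost all widths.
- For every irrational $a$, the number $S_J$ also determines the best oracle inequality in probability that any estimator can satisfy (Theorem 2).
- For BA widths and almost all widths, `WaveD` with $\sqrt{\log\log n}$ thresholds has the optimal almost sure rate on $B^s_{p,\infty}$ (Theorem 3). For almost all widths and $s>\max(0,2p/\pi-2)$, the almost sure rate $((\log n)^\kappa/n)^\beta$ is attainable on $B^s_{\pi,\infty}$ if and only if $\kappa>2$ (Theorem 4).

Our upper bounds concern the loss itself, whereas [KPR] bound its expectation. Theorem 2(c) shows that this distinction matters. We do not study optimal rates in the sparse case $s\le 2p/\pi-2$.

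Section 2 fixes the notation and evaluates the noise variance. The results are stated in Section 3 and proved in Section 4. The standard inequalities that we use are listed in the Appendix.

## 2 Preliminaries

Throughout, $1<p<\infty$, and $c,C$ are positive constants that may change from line to line.

### 2.1 The WaveD estimator

Let $e_l(t)=e^{2\pi\mathrm i lt}$. Let $\Psi_{jk}$, $j\ge0$, $0\le k<2^j$, be the periodised Meyer wavelets, which together with the constant $1$ form an orthonormal basis. Their Fourier coefficients are

$$\langle\Psi_{jk},e_l\rangle=2^{-j/2}w(2^{-j}l)\,e_l(-k2^{-j}).$$

The function $w$ is smooth and vanishes unless $1/3<|u|<4/3$. It satisfies $|w|\le1$ everywhere and $|w(u)|^2\ge1/2$ for $1/2\le|u|\le1$. Write $\beta_{jk}=\langle f,\Psi_{jk}\rangle$. Let $P_J$ be the projection on the span $\mathcal V_J$ of $1$ and the $\Psi_{jk}$ with $j\le J$.

Let $y_l,\xi_l,b_l$ be the Fourier coefficients of $Y_n,W,b$. The empirical wavelet coefficients are

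$$\hat\beta_{jk}=\sum_l\frac{y_l}{b_l}\overline{\langle\Psi_{jk},e_l\rangle}=\beta_{jk}+n^{-1/2}X_j(k2^{-j}),\qquad X_j=2^{-j/2}\sum_l\frac{\overline{w(2^{-j}l)}}{b_l}\,\xi_le_l .$$

Each $X_j$ is a real stationary Gaussian process, with

$$\mathbf E X_j(t)X_j(t')=2^{-j}\sum_l|w(2^{-j}l)|^2b_l^{-2}e_l(t-t'). \tag{3}$$

The processes $X_j$ with $j$ of a given parity use disjoint frequencies, so they are independent. Put

$$\sigma_j^2=\mathbf EX_j(0)^2,\qquad M_J=\max_{j\le J}\max_k|X_j(k2^{-j})|/\sigma_j .$$

We study the estimators

$$\hat f_{J,\lambda}=y_0+\sum_{j\le J}\sum_k\hat\beta_{jk}\Psi_{jk}\,\mathbb I\{|\hat\beta_{jk}|\ge\lambda\sigma_jn^{-1/2}\}. \tag{4}$$

For constant $f$, every coefficient in (4) is deleted exactly when $\lambda>M_J$.

### 2.2 Besov spaces and sub-scales

For $s>0$, $\tau\ge0$ and $1\le\pi\le\infty$, the sub-scale $\tilde B^{s,\tau}_{\pi,\infty}$ of [KPR] consists of the functions with

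$$\sup_j\,(j+1)^\tau\,2^{j(s+1/2-1/\pi)}\|(\beta_{jk})_k\|_{\ell_\pi}<\infty .$$

For $\tau=0$ this is the Besov space $B^s_{\pi,\infty}$, which contains every $B^s_{\pi,r}$. These spaces decrease as $\pi$ increases.

### 2.3 The maxisets of the earlier tunings

The maxiset of an estimator is the set of functions on which it achieves a given rate (Kerkyacharian and Picard, 2000). Fix $0<\beta<p/2$ and $z>11$. Up to constants, the tunings of [KPR] use the scaling factors $\sigma_j(1)=2^{3j/2}$ and $\sigma_j(2)=2^{3j/2}(j\vee1)^{z/2}$. For $\iota=1,2$ put

$$N_\iota(\lambda)=\sum_{j,k}2^{j(p/2-1)}\sigma_j(\iota)^p\,\mathbb I\{|\beta_{jk}|>\lambda\sigma_j(\iota)\}.$$

Let $2^{j_1(n)}\asymp n^{1/4}(\log n)^{-(1+z)/4}$, and let $\mathcal F$ be the set of $f\in L^p$ with $\|f-P_{j_1(n)}f\|_p^p=O((\log n/n)^\beta)$. Proposition 4 of [KPR] describes the maxisets for the rate $(\log n/n)^\beta$ as

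$$\begin{aligned}MAX(1)&=\{f\in\mathcal F:\ N_1(\lambda)=O(\lambda^{2\beta-p}(\log 1/\lambda)^{-z\beta})\text{ as }\lambda\to0\},\\ MAX(2)&=\{f\in\mathcal F:\ N_2(\lambda)=O(\lambda^{2\beta-p})\text{ as }\lambda\to0\}.\end{aligned}$$

Only small $\lambda$ matter, because $|\beta_{jk}|\le C2^{j/2}\|f\|_1$. Proposition 5 of [KPR] states that $MAX(1)\subset MAX(2)$.

### 2.4 Continued fractions

Let $\|x\|$ be the distance from $x$ to $\mathbb Z$, and write $\alpha=\|2a\|=[0;a_1,a_2,\dots]$. Since $|b_l|=|\sin\pi l\alpha|/(2\pi a|l|)$ for $l\ne0$,

$$\frac{2a|l|}{\|l\alpha\|}\le\frac1{|b_l|}\le\frac{\pi a|l|}{\|l\alpha\|}. \tag{5}$$

The convergents $p_i/q_i$ of $\alpha$ satisfy $1=q_0<q_1<\cdots$ and $q_{i+1}=a_{i+1}q_i+q_{i-1}$, so $q_{i+2}\ge2q_i$. The numbers $\theta_i=|q_i\alpha-p_i|=\|q_i\alpha\|$ decrease, and

$$\frac1{2q_{i+1}}<\theta_i<\frac1{q_{i+1}},\qquad \|l\alpha\|>\frac1{2q_i}\quad\text{for }0<l<q_i; \tag{6}$$

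see Khintchine (1963). As $\|rq_i\alpha\|\le|r|\theta_i$, we obtain

$$1/|b_l|\ge 2aq_i/\theta_i\ge2aq_iq_{i+1}\quad\text{for every non-zero multiple $l$ of }q_i. \tag{7}$$

For $x\ge1$, let $q(x)\le x<q'(x)$ be the consecutive denominators that enclose $x$. Define

$$V(x)=q(x)q'(x)^2,\qquad m_j=\frac{2^j}{q(2^j)},\qquad S_J=\sum_{j=0}^Jm_j .$$

The function $V$ is non-decreasing, and $S_J\ge J+1$. If $q(2^J)=q_\nu$, then with absolute constants

$$S_J\asymp a_1+\dots+a_\nu+2^J/q_\nu. \tag{8}$$

Indeed, for $i<\nu$ the levels with $q(2^j)=q_i$ contribute at most $4a_{i+1}$, and at least $a_{i+1}/2$ when $a_{i+1}\ge2$. The levels with $q(2^j)=q_\nu$ contribute between $2^J/q_\nu$ and twice that. The quotients equal to $1$ add up to at most $\nu\le2J+1\le2S_J$.

The width is BA when the $a_i$ are bounded. In that case $S_J\asymp J$.

**Definition 1.** *$A$ is the set of irrational $a$ such that $q_{i+1}/q_i\le(\log q_i)^C$ for some $C$ and all large $i$. $A^*$ is the subset on which*

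- *$\log q_i\asymp i$;*
- *$a_{i+1}\le i\log^2i$ for all large $i$, and $a_{i+1}\ge i\log i$ infinitely often;*
- *$a_1+\dots+a_i=O(i\log^3i)$.*

Thus $a\in A$ means that $\alpha$ lies in one of the sets $A_\delta$ of [KPR], and $A$ contains all BA widths. By (8), $a\in A$ if and only if $\log S_J=O(\log J)$. Also by (8), $S_J=O(J\log^3J)$ on $A^*$.

The set $A^*$ has full Lebesgue measure. The first two conditions follow from Theorems 30 and 31 of Khintchine (1963). For the third, the set $\{\alpha:a_i\ge x\}$ has measure at most $C/x$. Hence $\sum_{i\ge2}\min(a_i,i^2)/(i\log^3i)$ is integrable, and so finite almost everywhere.

**Proposition 1.** *For every irrational $a$ and every $j\ge0$,*

$$a^2V(2^j)\le\sigma_j^2\le Ca^2V(2^{j+1}),$$

*where $C$ is absolute.*

**Remark 1.** It follows that $\sigma_j\le C\sigma_{j'}$ for $j\le j'$, that $\sigma_j\asymp2^{3j/2}$ for BA widths, and that

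$$\sigma_j=O\big(2^{3j/2}(j+1)^{1+\delta}\big)\quad\text{for all }a\in A^*,\ \delta>0. \tag{9}$$

The bound (9) fails for $\delta=0$: take $q_i\le2^j<2q_i$ with $a_{i+1}\ge i\log i$. Proposition 1 holds, with the same proof, for the block averages $\tau_j^2(a)$ of [KPR], up to constants. So their exponent $z>11$ can be lowered to any $z>2$, and no further. This part only refines the block summation of Johnstone and Raimondo (2004).

## 3 Asymptotic results

### 3.1 The universal threshold

**Theorem 1.** *There are constants $C$ and $J_0$, depending only on the wavelet, such that the following hold for every irrational $a$.*

*(a) For $J\ge0$ and $x\ge1$, $\ P(M_J>x)\le CS_J\,x^3e^{-x^2/2}$.*

*(b) For $J\ge J_0$, $\ P(M_J^2\le2\log S_J-10\log\log S_J)\le S_J^{-2}$.*

*(c) Almost surely, $|M_J^2-2\log S_J|\le10\log\log S_J$ for all large $J$.*

*In particular, $M_J-\sqrt{2\log J}\to0$ almost surely if $a$ is BA or $a\in A^*$. Moreover, $M_J=O(\sqrt{\log J})$ almost surely if and only if $a\in A$.*

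**Remark 2.** Take $2^J\asymp n$ and $\lambda=\eta\sqrt{\log\log n}$ in (4). For almost all widths, the probability that pure noise is entirely removed tends to $1$ if $\eta>\sqrt2$, and to $0$ if $\eta<\sqrt2$. This is an asymptotic statement, and the factor $x^3$ in (a) is not negligible at moderate sample sizes.

If $a$ has irrationality exponent $\mu=1+\limsup\log q_{i+1}/\log q_i$, then (c) and (8) give

$$\limsup_{J\to\infty}\frac{M_J^2}{2\log 2^J}=\frac{\mu-2}{\mu-1}\quad\text{almost surely}.$$

So the classical threshold is approached, even along a subsequence, only for Liouville widths.

### 3.2 Oracle inequalities

For $f\in\mathcal V_J$, define the ideal loss at noise level $t$ by

$$I(f,t)=t+\Big\|\sum_{j,k}\min(|\beta_{jk}|,t\sigma_j)\Psi_{jk}\Big\|_p .$$

For $p=2$, the second term is the square root of the ideal risk of Donoho and Johnstone (1994). We ask by how much the noise level must be inflated for an estimator $\tilde f$ to satisfy

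$$P_f\big(\|\tilde f-f\|_p\le K\,I(f,\lambda n^{-1/2})\big)\ge1-\gamma\quad\text{for all }f\in\mathcal V_J. \tag{10}$$

**Theorem 2.** *Let $a$ be irrational, $n\ge1$, $0<\gamma\le1/2$ and $J\ge J_0$, where $J_0$ is an absolute constant.*

*(a) If $\lambda^2\ge C\log(S_J/\gamma)$, then $\hat f_{J,\lambda}$ satisfies (10). Here $C$ and $K$ depend only on $p$ and the wavelet.*

*(b) If any estimator satisfies (10), then $\lambda^2\ge c\log(S_J/\gamma)$.*

*(c) If any estimator satisfies $\mathbf E_f\|\tilde f-f\|_p^p\le K^pI(f,\lambda n^{-1/2})^p$ for all $f\in\mathcal V_J$, then $\lambda^2\ge cJ$.*

*In (b) and (c), $c>0$ depends only on $p$, $K$, the wavelet and a lower bound for $a$.*

**Remark 3.** For $a\in A$ and $2^J\asymp n$, the price $\lambda^2$ has order $\log\log n$ at any fixed confidence level. In mean it is at least of order $\log n$.

### 3.3 Almost sure rates

For almost sure statements as $n\to\infty$, we take $Y_n$ to be the average of the first $n$ terms of a sequence of independent copies of $Y_1$. Then (1) holds for each $n$. An estimator $\tilde f_n$ is any measurable function of these $n$ terms.

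Fix $\eta>2$. Let $\hat f_n$ be the estimator (4) with finest level $J_n$ and thresholds $\eta\sigma_jc_n$, where

$$J_n=\lfloor\log_2n\rfloor,\qquad c_n=\Big(\frac{\log S_{J_n}}n\Big)^{1/2}. \tag{11}$$

This tuning depends neither on $p$ nor on the smoothness of $f$. For $a\in A$ we have $c_n\asymp(\log\log n/n)^{1/2}$.

**Theorem 3.** *Let $a\in A$ and $s>0$, and put*

$$v_n=\max_{j\ge0}\ \min\Big\{2^{-js},\ 2^{j/2}\sigma_j\Big(\frac{\log\log n}n\Big)^{1/2}\Big\}.$$

*(a) For every $f\in B^s_{p,\infty}$, $\|\hat f_n-f\|_p=O(v_n)$ almost surely.*

*(b) For every sequence of estimators $\tilde f_n$, there is $f\in B^s_{\infty,\infty}$ such that $\limsup_n\|\tilde f_n-f\|_1/v_n>0$ almost surely.*

*If $a$ is BA, then $v_n\asymp(\log\log n/n)^{s/(2s+4)}$.*

For a typical width, $v_n$ fluctuates with the partial quotients. The next result gives explicit rates and allows $\pi<p$.

**Theorem 4.** *Let $1\le\pi\le\infty$, $s>\max(0,2p/\pi-2)$, $\tau\ge0$ and $\beta=sp/(2s+4)$.*

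*(a) If $a$ is BA and $f\in B^s_{\pi,\infty}$, then $\|\hat f_n-f\|_p^p=O((\log\log n/n)^\beta)$ almost surely.*

*(b) If $a\in A^*$, $\kappa>2-4\tau/s$ and $f\in\tilde B^{s,\tau}_{\pi,\infty}$, then $\|\hat f_n-f\|_p^p=O(((\log n)^\kappa/n)^\beta)$ almost surely.*

*(c) If $a\in A^*$ and $\kappa=2-4\tau/s$, then for every sequence of estimators there is $f\in\tilde B^{s,\tau}_{\infty,\infty}$ such that, almost surely,*

$$\limsup_n\ \big(n/(\log n)^\kappa\big)^{\beta}\,\|\tilde f_n-f\|_p^p=\infty .$$

**Remark 4.** For almost all widths, the rate (2) is therefore attainable almost surely on $\tilde B^{s,\tau}_{\pi,\infty}$ if and only if $\tau>s/4$. On $B^s_{\pi,\infty}$, the attainable powers of the logarithm are exactly $\kappa>2$. The corresponding conditions in [KPR], for the risk in mean, are $\tau>11s/4$ and $\kappa>12$.

### 3.4 Comparison with the earlier tunings

**Proposition 2.** *In the notation of Section 2.3, $MAX(1)=MAX(2)$. If $a\in A^*$ and $f$ belongs to this set, then almost surely*

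$$\|\hat f_n-f\|_p^p=O\big((n\log^9n)^{-\beta}\big).$$

**Remark 5.** The inclusion in Proposition 5 of [KPR] is thus never strict. Their two thresholds differ in order only at levels too coarse to affect the rate.

## 4 Proofs

**Proof of Proposition 1.** Put $N=2^j$.

For the lower bound, let $q=q(N)$ and $q'=q'(N)$. At least $N/(4q)$ multiples of $q$ lie in $[N/2,N]$. Keeping only these frequencies and their opposites in (3), and using (7), we get

$$\sigma_j^2\ge \frac1N\cdot2\cdot\frac N{4q}\cdot\frac12\,(2aqq')^2=a^2qq'^2 .$$

For the upper bound, let instead $q=q_i\le2N<q'=q_{i+1}$. Only frequencies $|l|<4N/3<2q'/3$ occur in (3), and they satisfy $|l\alpha-lp_i/q|<2/(3q)$.

If $q\nmid l$, this gives $\|l\alpha\|\ge\|lp_i/q\|/3$. The sum of $\|lp_i/q\|^{-2}$ over the non-zero residues modulo $q$ is at most $Cq^2$, and at most $CN/q$ periods are involved. By (5),

$$N^{-1}\sum_{q\nmid l}|w(l/N)|^2b_l^{-2}\le Ca^2N^2q\qquad\text{whenever }q\le2N<q'. \tag{12}$$

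If $l=rq\ne0$, then $|r|\theta_i<2/3$, so $\|l\alpha\|\ge|r|\theta_i/2$ and $1/|b_l|\le4\pi aqq'$. There are at most $3N/q$ such frequencies, and they contribute at most $Ca^2qq'^2$. Since $N<q'$, the contribution (12) obeys the same bound. □

**Proof of Theorem 1.** We first bound the maximum at a single level.

**Lemma 1.** *For $j\ge0$ and $x\ge1$, $\ P(\sup_{t\in T}|X_j(t)|>x\sigma_j)\le Cm_jx^3e^{-x^2/2}$.*

*Proof.* Let $N=2^j$, $q=q(N)=q_i$ and $m=N/q$. Put $d(u)^2=\mathbf E(X_j(t+u)-X_j(t))^2/\sigma_j^2$. The frequencies of $X_j$ are smaller than $4N/3$, so

$$d(u)\le9N|u|. \tag{13}$$

Now let $h$ be an integer with $1\le|h|\le q$. By (3),

$$\sigma_j^2d(h\alpha)^2=\frac4N\sum_l|w(l/N)|^2(2\pi al)^2\,\frac{\sin^2\pi lh\alpha}{\sin^2\pi l\alpha}\le Ca^2N\sum_{0<l<4N/3}\min(h^2,\|l\alpha\|^{-2}).$$

As $l$ runs over $q$ consecutive integers, the points $l\alpha$ are $1/(2q)$-separated in $T$, by (6). Such a block contributes at most

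$$2h^2+2\sum_{r\ge1}\min(h^2,4q^2/r^2)\le C|h|q$$

to the last sum, and $3m$ blocks cover its range. Hence $\sigma_j^2d(h\alpha)^2\le Ca^2N^2|h|$. Proposition 1 gives $\sigma_j^2\ge a^2qN^2$, so

$$d(h\alpha)\le C\sqrt{|h|/q}. \tag{14}$$

For $0\le h<q$, the point $h\alpha$ is within $1/q$ of $hp_i/q$, and the points $hp_i/q$ exhaust the multiples of $1/q$ in $T$. So every $t\in T$ can be written $t=h\alpha+u$, with $0\le h<q$ and $|u|\le2/q$.

Cut $[0,q)$ into $\lceil x^2\rceil$ equal intervals, and $[-2/q,2/q]$ into $\lceil4mx\rceil$ equal intervals. This divides the pairs $(h,u)$ into at most $Cmx^3$ cells. For $0<\varepsilon\le1$, cut the two sides of a cell further into $\lceil\varepsilon^{-2}\rceil$ and $\lceil\varepsilon^{-1}\rceil$ equal parts. By (13) and (14), this covers the cell by at most $4\varepsilon^{-3}$ sets of $d$-diameter at most $C\varepsilon/x$.

Dudley's bound (A2) now gives $\mathbf E\sup_{\rm cell}X_j/\sigma_j\le C/x$. By Gaussian concentration,

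$$P\big(\sup_{\rm cell}|X_j|>x\sigma_j\big)\le2\exp\big(-\tfrac12(x-C/x)_+^2\big)\le C'e^{-x^2/2}.$$

Summing over the cells proves the lemma. □

Part (a) follows by summing over $j\le J$.

For (b), write $S=S_J$ and $L=\log S$, which is large when $J\ge J_0$. We claim that among the variables $X_j(k2^{-j})/\sigma_j$, $j\le J$, one can select $R\ge S/(2L^3)$ whose covariance matrix is at least $(1-C/L)$ times the identity.

If $J+1\ge S/L^3$, take the independent variables $X_j(0)/\sigma_j$ with $j$ even.

Suppose now that $J+1<S/L^3$. The levels with $m_j<2L^2$ then contribute at most $S/2$ to $S$. Shift each remaining level from $j$ to $j-\Delta$, where $L\le2^\Delta<2L$. This leaves $q(2^j)$ unchanged and divides $m_j$ by $2^\Delta$. Keeping the better parity, we obtain a set $\mathcal J$ of independent levels such that

$$\sum_{j\in\mathcal J}m_j\ge\frac S{8L},\qquad m_j\ge L\ \text{ and }\ L2^j<q'(2^j)\quad\text{for }j\in\mathcal J .$$

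Fix $j\in\mathcal J$. Write $N=2^j$, $q=q(N)=q_i$, $q'=q_{i+1}$, $m=N/q$ and $B=2aq/\theta_i$. Let $\Gamma$ be the covariance matrix of $(X_j(k/N))_{0\le k<m/2}$.

Each pair of frequencies $\pm l$ contributes a non-negative definite matrix to (3). Discard the $l$ not divisible by $q$, and use (7) for the others. It follows that $\Gamma$ dominates the matrix with entries

$$\Gamma^0_{kk'}=\frac{B^2}N\sum_{r\in\mathbb Z}|w(r/m)|^2e^{2\pi\mathrm ir(k-k')/m}=\frac{B^2}q\sum_{h\in\mathbb Z}\rho(k-k'+hm).$$

The second equality is Poisson's formula, with $\rho(y)=\int|w(u)|^2e^{2\pi\mathrm iuy}du$. Orthonormality of the wavelets gives $\rho(k)=\mathbb I\{k=0\}$ for integers $k$, and smoothness of $w$ gives $|\rho(y)|\le Cy^{-2}$. So the term $h=0$ gives the identity matrix. The other terms give a matrix with entries $O(m^{-2})$, hence with norm $O(1/m)$. Therefore

$$\Gamma\ge(1-C/L)\,(B^2/q)\,\mathrm{Id}.$$

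Next we bound $\sigma_j^2$ from above. The frequencies $l=rq$ in (3) have $|r|\theta_i\le4/(3L)$, so

$$\frac1{|b_l|}=B\,\frac{\pi|r|\theta_i}{\sin\pi|r|\theta_i}\le B(1+C/L^2).$$

They contribute at most $(1+C/L^2)\Gamma^0_{00}$. By (12), the other frequencies contribute at most $Ca^2qq'^2/L^2\le CB^2/(qL^2)$. Hence $\sigma_j^2\le(1+C/L)B^2/q$. Collecting the levels of $\mathcal J$ proves the claim, with $R\ge S/(16L)$.

Let $x^2=2L-10\log L$ and $y^2=x^2/(1-C/L)$, so that $y^2\le x^2+C'$. For a standard normal variable $\zeta$ we have $P(|\zeta|>y)\ge cL^{9/2}/S$. Anderson's inequality (A3) gives

$$P(M_J\le x)\le P(|\zeta|\le y)^R\le\exp(-cL^{3/2})\le S^{-2}.$$

This proves (b).

The lower bound in (c) follows from (b) and the Borel–Cantelli lemma, since $S_J>J$. For the upper bound, apply Lemma 1 with $x_j^2=2\log S_j+6\log\log S_j$, $j\ge2$. The resulting probabilities are at most

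$$C\,\frac{S_j-S_{j-1}}{S_j(\log S_j)^{3/2}},$$

which is summable by comparison with an integral. As $x_j$ increases to infinity, almost surely $M_J\le x_J$ for all large $J$. The last assertions of the theorem follow from the bounds on $S_J$ in Section 2.4. □

**Proof of Theorem 2.** Put $\epsilon=n^{-1/2}$. If $|\hat\beta-\beta|\le\varrho t$ with $\varrho<1$, then

$$\big|\hat\beta\,\mathbb I\{|\hat\beta|\ge t\}-\beta\big|\le\frac2{1-\varrho}\min(|\beta|,t). \tag{15}$$

Indeed, a coefficient that is kept has $|\beta|\ge(1-\varrho)t$, and one that is deleted has $|\beta|\le2t$.

By Theorem 1(a), the event $\{M_J\le\lambda/2,\ |\xi_0|\le\lambda\}$ fails with probability at most $CS_Je^{-\lambda^2/16}\le\gamma$. On this event, (15) and the unconditionality of the basis (A1) give the inequality in (10). This proves (a). The reduction to a deterministic bound is that of Donoho, Johnstone, Kerkyacharian and Picard (1995).

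For the lower bounds we construct many orthogonal signals that the boxcar nearly annihilates. Call a function *admissible* if it has the form

$$h(t)=\Psi_{rk}(qt),$$

where $q<q'$ are consecutive denominators and

$$2^r\le q',\qquad 2^{r+1}q\le2^J,\qquad V(2^{r+3}q)\le8^{20}qq'^2 .$$

**Lemma 2.** *For $J\ge J_0$ there is an orthonormal family $\mathcal H$ of at least $c\sqrt{S_J}$ admissible functions. There is also an admissible function with $r=0$ and $q'\ge c2^J$. The constant $c$ is absolute.*

*Proof.* Call an index $i$ *good* if $V(8q_i)\le8^{20}V(q_i)$. This holds whenever $q_{i+1}>8q_i$. If none of the indices $i,\dots,i+6$ has the latter property, then $8q_i\le q_{i+6}$ gives

$$V(8q_i)\le q_{i+6}q_{i+7}^2\le8^{20}q_i^3,$$

so $i$ is good. Hence any seven consecutive indices contain a good one. For good $i$ with $q_i\le2^{J-1}$, the functions $\Psi_{00}(q_it)$ are admissible. They are orthonormal, being sinusoids of unit norm with distinct frequencies.

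Let $\nu$ be the number of indices with $q_i\le2^{J-1}$, and let $m^*=\max_{j\le J}m_j$. The levels that share a denominator contribute at most $2m^*$ to $S_J$, so $S_J\le2m^*(\nu+2)$.

If $m^*<\sqrt{S_J}$, the sinusoids above number at least $\lfloor\nu/7\rfloor\ge c\sqrt{S_J}$. Otherwise, choose $j\le J$ with $m_j=m^*$, put $q=q(2^j)$, and choose $r$ with $m^*/16<2^r\le m^*/8$. Then $2^{r+3}q\le2^j<q'$. So the $2^r$ functions $\Psi_{rk}(qt)$ are admissible, and they are orthonormal.

Finally, there is a good index below $\nu$, since otherwise $\nu\le6$ and $2^{J-1}<q_\nu\le8^6$. Let $i$ be the last one. At most six indices lie strictly between $i$ and $\nu$, and none is good. Hence $q_{i+1}\ge8^{-6}q_\nu>8^{-6}2^{J-1}$. □

For an admissible $h$ and $x>0$, put $g=2aqq'x\epsilon\,h$. Its frequencies are non-zero multiples of $q$, so (7) gives $\|g\star b\|_2\le x\epsilon$. The likelihood ratio $dP_g/dP_0$ therefore has second moment at most $e^{x^2}$ under $P_0$. By the Cauchy–Schwarz inequality, every event $E$ satisfies

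$$P_g(E)^2\le e^{x^2}P_0(E). \tag{16}$$

This is the device behind the constrained risk inequality of Brown and Low (1996).

We next bound the ideal loss at $g$. Put $D=aqq'\epsilon2^{r/2}$. By (A1), and because $2^r\le q'$,

$$\|g\|_1\le CxD2^{-r},\qquad\|g\|_p\asymp xD2^{-r/p}\ge ax\epsilon .$$

The wavelet coefficients of $g$ vanish unless $2^{r-2}q<2^j<2^{r+2}q$. So $g\in\mathcal V_J$, and at most four levels are involved. At these levels, Proposition 1 and admissibility give $\epsilon2^{j/2}\sigma_j\le CD$. Using (A1) again,

$$2^{j(p/2-1)}\sum_k\min(|\beta_{jk}|,\lambda\epsilon\sigma_j)^p\le(\lambda\epsilon2^{j/2}\sigma_j)^{p-1}\,2^{-j/2}\sum_k|\beta_{jk}|\le C(\lambda D)^{p-1}xD2^{-r}.$$

Consequently

$$I(g,\lambda\epsilon)\le C\Big\{\frac\lambda{ax}+\Big(\frac\lambda x\Big)^{1-1/p}\Big\}\|g\|_p . \tag{17}$$

To prove (b), take $x^2=\frac13\log(S_J/\gamma)$ and form $g$ from each $h\in\mathcal H$. Let $p'$ be the exponent conjugate to $p$. Since $\|h\|_p\|h\|_{p'}\le C$, two distinct signals satisfy

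$$\|g-g'\|_p\ge\langle g-g',h\rangle/\|h\|_{p'}\ge c_0\|g\|_p$$

for some $c_0\in(0,1]$. So the events $E_g=\{\|\tilde f-g\|_p\le c_0\|g\|_p/3\}$ are disjoint.

Suppose that $\lambda\le cx$, with $c$ so small that (17) gives $KI(g,\lambda\epsilon)\le c_0\|g\|_p/3$. Then $P_g(E_g)\ge1/2$ by (10). Since $K\lambda\epsilon\le\|g\|_p/3$, each $E_g$ is also disjoint from the event $\{\|\tilde f\|_p\le K\lambda\epsilon\}$, whose $P_0$-probability is at least $1-\gamma$. Hence $P_0(E_g)\le\gamma/|\mathcal H|$ for some $g$. By (16),

$$\frac14\le\frac{\gamma\,(S_J/\gamma)^{1/3}}{|\mathcal H|}\le CS_J^{-1/6}.$$

This is false for $J\ge J_0$, which proves (b).

To prove (c), take $x^2=J/2$ and form $g$ from the last function in Lemma 2, so that $\|g\|_p\ge ca2^Jx\epsilon$. Let $E=\{\|\tilde f-g\|_p\le\|g\|_p/2\}$. If $\lambda/x$ is small enough, Markov's inequality and (17) give $P_g(E)\ge1/2$, while

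$$P_0(E)\le(2K\lambda\epsilon/\|g\|_p)^p\le2^{-J}.$$

Then (16) reads $1/4\le e^{J/2}2^{-J}$, which is false for $J\ge8$. □

**Proof of Theorem 3.** We use one lemma for each direction.

**Lemma 3.** *Let $a$ be irrational and $f\in L^p$. Almost surely, for all large $n$,*

$$\|\hat f_n-f\|_p\le C\,I(P_{J_n}f,c_n)+\|f-P_{J_n}f\|_p .$$

*Proof.* Choose $\eta'\in(2,\eta)$ and an integer $D$ with $\eta'^2/(1+1/D)>4$. Split the integers in $[2^J,2^{J+1})$ into at most $D$ intervals $[n_-,n_+]$ with $n_+/n_-\le1+1/D$.

As $n$ varies, the vector $(n(\hat\beta_{jk}-\beta_{jk})/\sigma_j)_{j\le J,k}$ is a random walk with symmetric steps. Its maximum norm at time $n$ has the law of $\sqrt n\,M_J$. By Lévy's inequality (A4) and Theorem 1(a), for some $\delta>0$,

$$P\Big(\exists\,n\in[n_-,n_+]:\ \max_{j\le J,\,k}\frac{|\hat\beta_{jk}-\beta_{jk}|}{\sigma_j}>\eta'c_n\Big)\le2P\Big(M_J^2>\frac{\eta'^2\log S_J}{1+1/D}\Big)\le CS_J^{-1-\delta}.$$

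This is summable in $J$. So almost surely, for large $n$, (15) applies to all the coefficients with $\varrho=\eta'/\eta$. The classical law of the iterated logarithm gives $|y_0-\int f|\le2c_n$ for large $n$. Unconditionality completes the proof. □

Let $\varphi_i(t)=\sqrt2\cos2\pi q_it$, and let $\bar\Phi$ be the standard normal tail function.

**Lemma 4.** *Let $i$ run over an infinite set of indices. Let $d_i>0$ be summable, and let $n_i$ be non-decreasing positive integers with*

$$\sum_i\bar\Phi\big(\sqrt{n_i}\,d_i|b_{q_i}|\big)=\infty .$$

*For every sequence of estimators there are signs $\omega_i$ such that, for $f=\sum_i\omega_id_i\varphi_i$, almost surely $\|\tilde f_{n_i}-f\|_1\ge d_i/\sqrt2$ for infinitely many $i$.*

*Proof.* Draw the signs independently and uniformly. Let $\mathcal G_i$ be generated by the first $n_i$ observations and the signs that precede $\omega_i$. These $\sigma$-fields increase.

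The projections of the data on different $\varphi_i$ are independent. So the conditional law of $\omega_i$ given $\mathcal G_i$ depends only on the sufficient statistic $U_i=\int\varphi_i\,dY_{n_i}$. Given the signs, $U_i$ is normal with mean $\omega_id_ib_{q_i}$ and variance $1/n_i$.

Let $Q_i$ be the smaller of the two conditional probabilities of $\omega_i$. The $Q_i$ are independent and bounded, and $\mathbf EQ_i$ is the Bayes error $\bar\Phi(\sqrt{n_i}d_i|b_{q_i}|)$. Hence $\sum Q_i=\infty$ almost surely.

The event $E_i=\{\omega_i\langle\tilde f_{n_i},\varphi_i\rangle\le0\}$ belongs to the next $\sigma$-field, and $P(E_i\mid\mathcal G_i)\ge Q_i$. By the conditional Borel–Cantelli lemma (A4), infinitely many $E_i$ occur almost surely. On $E_i$,

$$d_i\le|\langle\tilde f_{n_i}-f,\varphi_i\rangle|\le\sqrt2\,\|\tilde f_{n_i}-f\|_1 .$$

Fubini's theorem provides a fixed sequence of signs with the same property. □

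The use of the frequencies $q_i$ in lower bounds is due to Johnstone and Raimondo (2004). Iterated logarithms caused by a sequence of independent tests are familiar from Farrell (1964) and Spokoiny (1996).

To prove (a), put $u_j=2^{j/2}\sigma_j$ and $\bar c_n=(\log\log n/n)^{1/2}\asymp c_n$. By Lemma 3 and (A1), almost surely for large $n$,

$$\|\hat f_n-f\|_p\le C\Big(\bar c_n+\sum_{j\ge0}\min(2^{-js},\bar c_nu_j)+2^{-J_ns}\Big).$$

The first term is $O(v_n)$, by taking $j=0$ in the definition of $v_n$. So is the last, by taking $j=J_n$ and using $\sigma_j\ge a2^j$.

For the sum, let $j^*$ be the largest $j$ with $\bar c_nu_j\le2^{-js}$. By Remark 1, $u_j\le C2^{(j-j^*)/2}u_{j^*}$ for $j\le j^*$. The sum is therefore at most $C(\bar c_nu_{j^*}+2^{-(j^*+1)s})\le Cv_n$.

To prove (b), take for large $i$

$$d_i=q_i^{-s},\qquad\vartheta_i=d_i|b_{q_i}|\asymp q_i^{-s-1}q_{i+1}^{-1},\qquad n_i=\lfloor\vartheta_i^{-2}\log i\rfloor .$$

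The $\vartheta_i$ decrease to $0$, and $\sum_i\bar\Phi(\sqrt{\log i})=\infty$. So Lemma 4 applies. Each level $j$ meets at most four of the frequencies $q_i$, all of order $2^j$, and $|\langle\varphi_i,\Psi_{jk}\rangle|\le C2^{-j/2}$. Hence the resulting $f$ lies in $B^s_{\infty,\infty}$.

It remains to show that $v_{n_i}\le Cd_i$. For $a\in A$ we have $\log q_{i+1}\le\log q_i+C\log\log q_i$, so $\log q_i=O(i^2)$. Thus $\log\log n_i=O(\log i)$ and $\bar c_{n_i}\le C\vartheta_i$. If $2^{j+1}\le q_i$, Proposition 1 gives $u_j\le Cq_iq_{i+1}$, so $\bar c_{n_i}u_j\le Cd_i$. If $2^{j+1}>q_i$, then $2^{-js}\le Cd_i$. This proves (b).

For BA widths, $u_j\asymp2^{2j}$, which gives the stated order of $v_n$. □

**Proof of Theorem 4.** For (a) and (b) we may assume $\pi\le p$, and we use Lemma 3. The hypothesis on $s$ gives $s-1/\pi+1/p>s/2$. So $\|f-P_{J_n}f\|_p=O(n^{-s/2})$, which is negligible, as is $c_n$.

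By (A1), it remains to bound $\sum_{j\le J_n}E_j$, where

$$E_j^p=2^{-j}\sum_k\min(2^{j/2}|\beta_{jk}|,c_nu_j)^p .$$

Suppose that $c_nu_j\le U2^{2j}$ and $2^{j(s+1/2-1/\pi)}\|(\beta_{jk})_k\|_{\ell_\pi}\le R$ on some set of levels. At these levels,

$$E_j\le\min\big\{U2^{2j},\ (R2^{-js})^{\pi/p}(U2^{2j})^{1-\pi/p}\big\}.$$

The second bound decreases geometrically, because $s\pi>2(p-\pi)$. The two bounds agree when $2^{j(s+2)}=R/U$. So these levels contribute at most

$$CR^{2/(s+2)}U^{s/(s+2)}. \tag{18}$$

For BA widths, take $U=Cc_n$ and $R=C$. This proves (a).

For $a\in A^*$, (9) allows $U=Cn^{-1/2}(\log n)^{1+\delta}$ at all levels $j\le J_n$, for any $\delta>0$. The levels with $2^j\le n^{1/(4s+8)}$ contribute at most $CUn^{1/(2s+4)}$, which is negligible. At the others we may take $R=C(\log n)^{-\tau}$. Then (18) equals

$$C\big(n^{-1}(\log n)^{2+2\delta-4\tau/s}\big)^{s/(2s+4)},$$

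which proves (b).

For (c), put $d_i=q_i^{-s}i^{-\tau}$ and $n_i=\lfloor(d_ib_{q_i})^{-2}\rfloor$. Apply Lemma 4 along an infinite set of indices on which $a_{i+1}\ge i\log i$ and $n_i$ increases. Since $\log q_i\asymp i$, the resulting $f$ lies in $\tilde B^{s,\tau}_{\infty,\infty}$. Moreover $n_i\asymp q_i^{2s+4}i^{2\tau}a_{i+1}^2$ and $\log n_i\asymp i$. Therefore

$$d_i^p\asymp\Big(\frac{a_{i+1}^2\,i^{-4\tau/s}}{n_i}\Big)^\beta\ge c\,(\log i)^{2\beta}\Big(\frac{(\log n_i)^{2-4\tau/s}}{n_i}\Big)^\beta .$$

As $\|\cdot\|_p\ge\|\cdot\|_1$, this proves (c). □

**Proof of Proposition 2.** Fix $0<\varepsilon<(p-2\beta)/(6p)$ and let $\lambda\to0$. Since $|\beta_{jk}|\le C2^{j/2}$, only levels with $2^j\le C/\lambda$ contribute to $N_1(\lambda)$ or $N_2(\lambda)$. Those with $2^j\le\lambda^{-\varepsilon}$ contribute $O(\lambda^{-3p\varepsilon})$. At the remaining levels, $\sigma_j(2)/\sigma_j(1)\asymp\ell$, where $\ell=(\log1/\lambda)^{z/2}$. Hence

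$$N_1(\lambda)\le C\ell^{-p}N_2(c\lambda/\ell)+O(\lambda^{-3p\varepsilon}),\qquad N_2(\lambda)\le C\ell^{p}N_1(c\lambda\ell)+O(\lambda^{-3p\varepsilon}).$$

If $f\in MAX(2)$, the first inequality gives $N_1(\lambda)=O(\lambda^{2\beta-p}\ell^{-2\beta})$, so $f\in MAX(1)$. The second gives the converse in the same way.

Now let $f\in MAX(2)$ and $a\in A^*$, and use Lemma 3. Since $j_1(n^2)\le J_n$ and $f\in\mathcal F$, unconditionality gives $\|f-P_{J_n}f\|_p^p=O((\log n/n^2)^\beta)$. By (9), the levels with $2^j\le n^\varepsilon$ contribute $O(c_nn^{3\varepsilon})$ to $I(P_{J_n}f,c_n)$. Both terms are negligible.

At the other levels, (9) and $z>11$ give $c_n\sigma_j\le\lambda\sigma_j(2)$, with $\lambda=C(n\log^9n)^{-1/2}$. We use the inequality $\min(y,1)\le\sum_{r\ge0}2^{-r}\mathbb I\{y>2^{-r-1}\}$, unconditionality, and (19) below. They give

$$\Big\|\sum_{j\le J_n,\,k}\min(|\beta_{jk}|,\lambda\sigma_j(2))\Psi_{jk}\Big\|_p\le C\sum_{r\ge0}2^{-r}\lambda\,N_2(2^{-r-1}\lambda)^{1/p}\le C\lambda^{2\beta/p}.$$

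Raising to the power $p$ completes the proof. □

## Appendix: Standard inequalities

**(A1) Wavelets** (Meyer, 1990). For $1\le u\le\infty$,

$$\Big\|\sum_k\gamma_k\Psi_{jk}\Big\|_u\asymp2^{j(1/2-1/u)}\|\gamma\|_{\ell_u},\qquad\sum_k|\langle g,\Psi_{jk}\rangle|\le C2^{j/2}\|g\|_1 .$$

For $1<p<\infty$,

$$\Big\|\sum_{j,k}\gamma_{jk}\Psi_{jk}\Big\|_p\asymp\Big\|\Big(\sum_{j,k}\gamma_{jk}^2\,2^j\,\mathbb I_{[k2^{-j},(k+1)2^{-j})}\Big)^{1/2}\Big\|_p .$$

In particular the basis is unconditional: reducing the moduli of the coefficients increases the $L^p$ norm by at most a constant factor. Since $2^{j/2}\sigma_j(2)$ grows geometrically, the same equivalence gives Temlyakov's inequality: for every finite set $\Lambda$,

$$\Big\|\sum_{(j,k)\in\Lambda}\sigma_j(2)\Psi_{jk}\Big\|_p^p\le C\sum_{(j,k)\in\Lambda}2^{j(p/2-1)}\sigma_j(2)^p. \tag{19}$$

**(A2) Gaussian suprema** (Adler and Taylor, 2007). Let $Z$ be a continuous centred Gaussian process on a compact set, with variance at most $1$. Let $\mathcal N(\varepsilon)$ be the covering numbers for its $L^2$ metric. Then, for $y\ge0$,

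$$\mathbf E\sup Z\le C\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon,\qquad P(\sup Z>\mathbf E\sup Z+y)\le e^{-y^2/2}.$$

**(A3) Anderson's inequality** (Anderson, 1955). Let $Z,Z'$ be centred Gaussian vectors such that $\mathrm{Cov}(Z)-\mathrm{Cov}(Z')$ is non-negative definite. Then $P(Z\in G)\le P(Z'\in G)$ for every symmetric convex set $G$.

**(A4) Two results of Lévy.** Partial sums $Z_n$ of independent symmetric random vectors satisfy $P(\max_{n\le N}|Z_n|>y)\le2P(|Z_N|>y)$ in any norm (Ledoux and Talagrand, 1991). If $(\mathcal G_i)$ is a filtration and $E_i\in\mathcal G_{i+1}$, then infinitely many $E_i$ occur almost surely on the event $\{\sum_iP(E_i\mid\mathcal G_i)=\infty\}$ (Kallenberg, 2002).
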